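\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\setR{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\innerp}[2]{\langle}{\rangle}{#1, #2}

\begin{document}

\title{A One-Lemma Proof of the Convergence Rate\\ of the Multiobjective MFISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent Nishimura, Fukuda and Yamashita extended the monotone fast
  iterative shrinkage-thresholding algorithm (MFISTA) to multiobjective
  problems, and showed that a merit function decays as $O(1/k^2)$ along
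  its iterates. Their proof, like later proofs for related methods,
  combines two separate energy estimates with an argument on suprema.
  We obtain the same bound, under the same assumptions, from a single
  lemma. The idea is to replace the vector of objective values by one
  scalar sequence, built backwards from the last iteration, to which the
  classical single-objective computation applies.
\end{abstract}

This note concerns the composite multiobjective problem
\begin{equation}
  \label{eq:MOP}
  \tag{MOP}
  \min_{x \in \setR^n} \; F(x) \coloneqq \big(F_1(x), \ldots, F_m(x)\big)^\top,
  \qquad F_i \coloneqq f_i + g_i,
\end{equation}
in which every $f_i \colon \setR^n \to \setR$ is a smooth convex
function and every $g_i \colon \setR^n \to (-\infty,\infty]$ is a closed
proper convex function.

For $m=1$, two standard methods are the FISTA~\cite{BT09a} and its
monotone variant MFISTA~\cite{BT09b}, both due to Beck and Teboulle.
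Tanabe et al.~\cite{TFY23a} extended the first to~\eqref{eq:MOP}.
Nishimura et al.~\cite{NFY24} then extended the second, by rejecting any
trial point at which all objectives increase. Their main theorem is an
$O(1/k^2)$ bound on a merit function. Starting from the Lagrange
multipliers of the subproblem, they prove it in three stages:
\begin{itemize}
\item[(i)] an energy estimate for each objective, giving
  $F(x^k) \le F(x^0)$;
\item[(ii)] a different energy estimate for the functions
  $\sigma_k(z) = \min_i (F_i(x^k) - F_i(z))$;
\item[(iii)] a passage from $\sigma_k$ to its supremum, for which they
  refer to~\cite{TFY23b}.
\end{itemize}

The shortest related analyses that we know are in two recent preprints.
Nguyen~\cite[Section~5]{Ngu26} treats problems over probability measures
whose objectives share their nonsmooth term. That work derives (i) and
(ii) from a one-step inequality with dual weights, and also covers a
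variant in which no objective may increase. Huang~\cite[Section~4]{Hua26}
treats~\eqref{eq:MOP} with general momentum rules and no rejection step,
and replaces the multipliers by the strong convexity of the subproblem.
Neither considers the acceptance rule of~\cite{NFY24}, and both keep the
three stages.

Here we prove the theorem of~\cite{NFY24} with one energy, whose decrease
is one chain of inequalities. We accumulate the largest increments of the
objectives into a scalar sequence $\{r_k\}$, whose last term is the
number to be bounded. This makes the functions $\sigma_k$ and stage~(iii)
unnecessary. Of stage~(i) there remains only the sign of the single
number $r_0$, and the same energy determines it.

This reduction is our contribution, and the tools used with it are known.
The form of the energy comes from~\cite{BT09a,BT09b}. Testing the
subproblem at a convex combination is standard for one
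objective~\cite{Tse08}, \cite[Section~10.7]{Bec17}. Strong convexity of a
max-type subproblem is exploited in~\cite[Section~2.3]{Nes04} and, for
multiobjective problems, in~\cite[Lemma~3.2]{MIY26}
and~\cite[Theorem~4.1]{Hua26}. Comparison with the previous iterate,
which we use for the sign of $r_0$, also underlies stage~(i)
in~\cite{Hua26,Ngu26,NFY24,TFY23a}.

Section~\ref{sec:preliminaries} fixes the notation and states two
textbook facts. Section~\ref{sec:method} recalls the algorithm, and
Section~\ref{sec:convergence} contains the proof.
Section~\ref{sec:conclusions} comments on its scope.


\section{Preliminaries}
\label{sec:preliminaries}

Inequalities between vectors, strict or not, are componentwise. The
index $i$ ranges over $\{1,\ldots,m\}$, the norm is Euclidean, and
$\dom F$ is the set where all $F_i$ are finite. As in~\cite{NFY24}, the
gradients $\nabla f_i$ are Lipschitz continuous, $L>0$ is the largest of
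their constants, and $\ell \ge L$ is fixed.

A point $x^*$ is weakly Pareto optimal if no $x$ satisfies
$F(x) < F(x^*)$, and $X^*$ denotes the set of such points. They are
exactly the zeros of the nonnegative merit function~\cite{TFY24}
\begin{equation}
  \label{eq:merit}
  u_0(x) \coloneqq \sup_{z \in \setR^n} \min_i \big( F_i(x) - F_i(z) \big),
\end{equation}
as long as we stay in $\dom F$, which is the only place where we
evaluate it.

We use two facts from convex analysis. First, convexity and the descent
lemma~\cite[Lemma~5.7]{Bec17} give, for all $w, y \in \setR^n$,
\begin{equation}
  \label{eq:descent}
  0 \le f_i(w) - f_i(y) - \innerp*{\nabla f_i(y)}{w-y}
  \le \frac{\ell}{2} \norm{w-y}^2 .
\end{equation}
Second, a closed, proper and $\ell$-strongly convex function $\varphi$
has a unique minimizer $\bar z$, and~\cite[Theorem~5.25]{Bec17}
\begin{equation}
  \label{eq:growth}
  \varphi(\bar z) \le \varphi(w) - \frac{\ell}{2} \norm{\bar z - w}^2
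  \quad \text{for all } w \in \setR^n .
\end{equation}


\section{The monotone method}
\label{sec:method}

Given $x^{k-1} \in \dom F$ and $y^k \in \setR^n$, iteration $k$ minimizes
\[
  \varphi_k(w) \coloneqq \max_i \Big( f_i(y^k)
  + \innerp{\nabla f_i(y^k)}{w - y^k} + g_i(w) - F_i(x^{k-1}) \Big)
  + \frac{\ell}{2} \norm{y^k - w}^2 .
\]
This function is closed and $\ell$-strongly convex, with domain $\dom F$.
Hence the method below, which is~\cite[Algorithm~2]{NFY24}, is well
defined, and $x^k, z^k \in \dom F$. We omit the stopping test, since it
only truncates the sequence.

\begin{algorithm}[hbtp]
  \caption{Multiobjective MFISTA~\cite{NFY24}}
  \label{alg:mfista}
  \begin{algorithmic}[1]
    \REQUIRE $y^1 = x^0 \in \dom F$, $t_1 = 1$, $\ell \ge L$.
    \FOR{$k = 1, 2, \ldots$}
    \STATE $z^k := \argmin_w \varphi_k(w)$
    \STATE $x^k := x^{k-1}$ if $F(z^k) > F(x^{k-1})$, and $x^k := z^k$ otherwise
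    \STATE $t_{k+1} := \big( 1 + \sqrt{1 + 4t_k^2}\, \big)/2$
    \STATE $y^{k+1} := x^k + \big( t_k (z^k - x^k)
      + (t_k - 1)(x^k - x^{k-1}) \big)/t_{k+1}$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

Let us put the steps in the form in which they will be used. Write
\[
  h_k(w) \coloneqq \max_i \big( F_i(w) - F_i(x^{k-1}) \big).
\]
Then
\begin{equation}
  \label{eq:model}
  h_k(x^k) \le h_k(z^k)
  \quad \text{and} \quad
  h_k(w) \le \varphi_k(w) \le h_k(w) + \frac{\ell}{2} \norm{y^k - w}^2
  \quad \text{for all } w.
\end{equation}
The first inequality holds because either $x^k = z^k$ or
$h_k(x^k) = 0 < h_k(z^k)$. The other two follow from~\eqref{eq:descent}.

With $t_0 \coloneqq 0$, Step~4 gives $t_k^2 - t_k = t_{k-1}^2$ and
$t_{k+1} \ge t_k + 1/2$ for $k \ge 1$, so $t_k \ge (k+1)/2 \ge 1$.
Finally, set $v^0 \coloneqq x^0$ and
$v^k \coloneqq x^{k-1} + t_k (z^k - x^{k-1})$. The numerator in Step~5
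equals $v^k - x^k$, and $y^1 = x^0$. Thus, for all $k \ge 1$,
\begin{equation}
  \label{eq:v}
  y^k = x^{k-1} + \frac{v^{k-1} - x^{k-1}}{t_k},
  \qquad
  z^k = x^{k-1} + \frac{v^k - x^{k-1}}{t_k}.
\end{equation}
In particular, $x^k \in \{x^{k-1}, z^k\}$ lies on the segment
$[x^{k-1}, v^k]$.


\section{Convergence analysis}
\label{sec:convergence}

Let $\{r_k\}_{k \ge 0}$ be any real sequence with
\begin{equation}
  \label{eq:r}
  r_k - r_{k-1} = h_k(x^k) = \max_i \big( F_i(x^k) - F_i(x^{k-1}) \big)
  \quad \text{for all } k \ge 1 .
\end{equation}
We are free to prescribe one of its terms. Define
\[
  S_k \coloneqq \{ p \in \setR^n \mid F_i(p) \le F_i(x^k) - r_k
  \text{ for all } i \},
  \qquad
  E_k(p) \coloneqq t_k^2 r_k + \frac{\ell}{2} \norm{v^k - p}^2 .
\]
By~\eqref{eq:r}, each $F_i(x^k) - r_k$ is nonincreasing in $k$, so
\begin{equation}
  \label{eq:nested}
  S_0 \supseteq S_1 \supseteq S_2 \supseteq \cdots .
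\end{equation}
For $m=1$, one may take $r_k$ to be the optimality gap. Then $S_k$ is
the solution set and $E_k$ is the energy of Beck and Teboulle. Its
decrease is proved in the same way for every $m$.

\begin{lemma}
  \label{lem:energy}
  For all $k \ge 1$ and $p \in S_{k-1}$, we have $E_k(p) \le E_{k-1}(p)$.
\end{lemma}

\begin{proof}
  Let $w \coloneqq x^{k-1} + (p - x^{k-1})/t_k$. Since $t_k \ge 1$ and
  $p \in S_{k-1}$, the convexity of the $F_i$ gives
  $h_k(w) \le -r_{k-1}/t_k$. By~\eqref{eq:model} and~\eqref{eq:growth},
  \begin{align*}
    r_k - r_{k-1} = h_k(x^k) \le \varphi_k(z^k)
    &\le \varphi_k(w) - \frac{\ell}{2} \norm{z^k - w}^2 \\
    &\le -\frac{r_{k-1}}{t_k} + \frac{\ell}{2} \norm{y^k - w}^2
    - \frac{\ell}{2} \norm{z^k - w}^2 .
  \end{align*}
  By~\eqref{eq:v}, $t_k(y^k - w) = v^{k-1} - p$ and
  $t_k(z^k - w) = v^k - p$. Multiplying the chain by $t_k^2$ and using
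  $t_k^2 - t_k = t_{k-1}^2$, we obtain the claim.
\end{proof}

We can now prove the main theorem of~\cite{NFY24}.

\begin{theorem}
  \label{thm:rate}
  Let $\Omega \coloneqq \{ x \in \setR^n \mid F(x) \le F(x^0) \}$.
  Suppose that each $x \in \Omega$ admits $x^* \in X^*$ with
  $F(x^*) \le F(x)$, and that
  \[
    R \coloneqq \sup_{F^* \in F(X^* \cap \Omega)} \;
    \inf_{p \in F^{-1}(\{F^*\})} \norm{p - x^0}^2 < \infty .
  \]
  Then the iterates of Algorithm~\ref{alg:mfista} satisfy
  \[
    u_0(x^k) \le \frac{\ell R}{2 t_k^2} \le \frac{2 \ell R}{(k+1)^2}
    \quad \text{for all } k \ge 1 .
  \]
\end{theorem}

\begin{proof}
  Fix $N \ge 1$. Since $R \ge 0$, only points $z$ with $F(z) < F(x^N)$
  matter in the supremum~\eqref{eq:merit} that defines $u_0(x^N)$. Given
  such a point, take the sequence~\eqref{eq:r} with
  \[
    r_N \coloneqq \min_i \big( F_i(x^N) - F_i(z) \big) > 0,
  \]
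  so that $z \in S_N$. We must show that $t_N^2 r_N \le \ell R/2$.

  We first check that $r_0 > 0$. Otherwise, the two inequalities
  $r_k \le 0$ and $E_k(x^k) \le 0$ hold at $k=0$. If they hold at $k-1$,
  then $x^{k-1} \in S_{k-1}$. So $x^k \in [x^{k-1}, v^k]$ and
  Lemma~\ref{lem:energy} give
  \[
    t_k^2 r_k \le E_k(x^k) \le E_k(x^{k-1}) \le E_{k-1}(x^{k-1}) \le 0,
  \]
  and they hold at $k$. By induction $r_N \le 0$, a contradiction.

  Hence $z \in S_N \subseteq S_0 \subseteq \Omega$, and there is
  $x^* \in X^* \cap \Omega$ with $F(x^*) \le F(z)$. Every $p$ with
  $F(p) = F(x^*)$ lies in $S_N$, so~\eqref{eq:nested} and
  Lemma~\ref{lem:energy} give
  \[
    t_N^2 r_N \le E_N(p) \le \cdots \le E_0(p)
    = \frac{\ell}{2} \norm{x^0 - p}^2 .
  \]
  The infimum of the right-hand side over these $p$ is at most
  $\ell R/2$, as required.
\end{proof}

The statement differs from the one in~\cite{NFY24} in two details. We
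write an infimum in the definition of $R$, so attainment is not needed.
Also, the bound is stated there for $k \ge 0$, although its proof relies
on an estimate of $t_k$ for $k \ge 1$. The case $k=0$ must indeed be
excluded. For $n = m = 1$, $f_1(x) = x^2/2$, $g_1(x) = 2|x|$ and
$x^0 = \ell = 1$, we have $R = 1$ and $u_0(x^0) = 5/2 > 2\ell R$.

The global convergence result of~\cite{NFY24} follows as usual.

\begin{corollary}
  Under the assumptions of Theorem~\ref{thm:rate}, all accumulation
  points of $\{x^k\}$ belong to $X^*$.
\end{corollary}

\begin{proof}
  Suppose that $x^{k_j} \to \bar x$ and $F(z) < F(\bar x)$ for some $z$.
  Since the $F_i$ are lower semicontinuous,
  $\liminf_j u_0(x^{k_j}) \ge \min_i (F_i(\bar x) - F_i(z)) > 0$. This
  contradicts Theorem~\ref{thm:rate}.
\end{proof}


\section{Final remarks}
\label{sec:conclusions}

The rate of the multiobjective MFISTA thus follows from the
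single-objective energy computation, once the optimality gap is replaced
by the sequence~\eqref{eq:r}. The other theorem of~\cite{NFY24}, namely
$F(x^k) \le F(x^0)$, is a by-product. Indeed, with the choice $r_0 = 0$,
the induction in the proof of Theorem~\ref{thm:rate}, which does not use
the assumptions on $X^*$ and $R$, gives $r_k \le 0$. Therefore
$x^k \in S_k \subseteq S_0 = \Omega$.

The acceptance rule entered only through $x^k \in [x^{k-1}, v^k]$ and
$h_k(x^k) \le h_k(z^k)$. Both conditions hold for the multiobjective
FISTA~\cite{TFY23a}, which always accepts $z^k$. They also hold for the
Strong-MFISTA, which accepts $z^k$ exactly when $h_k(z^k) \le 0$. So
Theorem~\ref{thm:rate} and its proof apply unchanged to these two
methods. The Strong-MFISTA is only tested numerically in~\cite{NFY24},
and its rate is proved in~\cite{Ngu26} in a setting with a common
nonsmooth term. As in the analysis of~\cite{NFY24}, all statements here
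assume that the subproblems are solved exactly.


\end{document}
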